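# A Short Proof of Identifiability for the Latent Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Keribin, Brault, Celeux and Govaert proved that the binary Latent Block Model (LBM) with $g$ row clusters and $m$ column clusters is identifiable, up to relabelling, from a table with at least $2m-1$ rows and $2g-1$ columns. Their assumptions are that the proportions are positive, that the row clusters have distinct means, and that the column clusters have distinct means. This note proves the same theorem without linear algebra and without recovering a distribution from its moments. Each hidden label is replaced by a product of shifted cells, and the parameters are read from three expectations. The argument also covers categorical data, with distinct marginal distributions in place of distinct means. An example shows that, under these assumptions, neither size bound can be lowered.

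**Key-words:** Block Clustering, Latent Block Model, Identifiability, Categorical Data, Lagrange Interpolation.

## 1 Introduction

Block clustering summarises a table by grouping its rows and its columns simultaneously. The Latent Block Model (LBM) gives this task a probabilistic form (Govaert and Nadif, 2008). Its parameters can be interpreted only if the distribution of the table determines them.

In the binary LBM, a table $\mathbf y=(y_{ij})$ with $n$ rows and $d$ columns is generated in two stages. First, each row receives a label in $\{1,\dots,g\}$ with probabilities $\boldsymbol\pi=(\pi_k)$, and each column receives a label in $\{1,\dots,m\}$ with probabilities $\boldsymbol\rho=(\rho_\ell)$, all independently. We write $z_{ik}$ and $w_{j\ell}$ for the indicators that row $i$ has label $k$ and that column $j$ has label $\ell$. Then the cells are drawn independently given the labels, $y_{ij}$ being Bernoulli with mean $\alpha_{k\ell}$ when $z_{ik}=w_{j\ell}=1$. The parameter is $\boldsymbol\theta=(\boldsymbol\pi,\boldsymbol\rho,\boldsymbol\alpha)$.

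Sufficient conditions for identifiability were given by Keribin et al. (2013, Theorem 1), who adapted the proof of Celisse et al. (2012) for the Stochastic Block Model. That proof arranges moments in a Hankel matrix and factorises it. It then builds a polynomial from minors, shows that its roots are the cluster means, and inverts Vandermonde matrices to obtain the parameters. For graphs, Gunderson et al. (2024) replace the minors by eigenvalue problems.

The closest argument to ours comes from graph limit theory. Grzesik et al. (2023, Theorem 11) show that, for $q\ge2$, a $q$-step kernel whose parts have distinct degrees is determined by the densities of graphs with at most $2q+1$ vertices. They work with terms of the form "rooted edge minus degree", and refer to Lovász (2012, Propositions 14.13 and 14.14) for related results. Selecting a cluster by a product of such terms, which is Lagrange interpolation, is therefore not our idea. The threshold $2g-1$ is also classical for simple mixtures: see Teicher (1963) for binomial components, Vandermeulen and Scott (2019) for arbitrary ones, and Tahmasebi et al. (2018) for a polynomial argument for product measures.

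The purpose of this note is to obtain the whole theorem of Keribin et al., with its exact size bounds, from one such product for each cluster. The product is built from the cluster means of *both* parameters under comparison. It first matches the clusters and their proportions. This matching shows that it has few enough factors to be used again for the block parameters. Section 2 states the results and Section 3 compares the argument with earlier ones. The complete proof of the theorem is Appendix A. Appendices B and C prove two complements which it does not use.

**Notation** The indices $k,k'$ run over row clusters, $\ell,\ell'$ over column clusters, and $h$ over levels. A tilde marks the quantities attached to a second parameter $\tilde{\boldsymbol\theta}$. An empty product equals 1.

## 2 Model definition and identifiability

The mean of a cell given its row label, and its mean given its column label, are

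$$\tau_k=\sum_\ell\rho_\ell\,\alpha_{k\ell}\qquad\text{and}\qquad\sigma_\ell=\sum_k\pi_k\,\alpha_{k\ell}.$$

**Theorem 1 (Binary LBM identifiability; Keribin et al., 2013)** *Let $n\ge 2m-1$ and $d\ge 2g-1$, and let $\boldsymbol\theta$ satisfy:*

- *$C_1$: every $\pi_k$ is positive and $\tau_1,\dots,\tau_g$ are distinct;*
- *$C_2$: every $\rho_\ell$ is positive and $\sigma_1,\dots,\sigma_m$ are distinct.*

*Any parameter $\tilde{\boldsymbol\theta}$ with $g$ row clusters and $m$ column clusters which gives $\mathbf y$ the same distribution equals $\boldsymbol\theta$, up to a permutation of the row labels and a permutation of the column labels.*

**Proof.** See Appendix A.

Two comments are in order.

(i) The second parameter is not required to satisfy $C_1$ or $C_2$. Uniqueness thus holds in the whole parameter space, including null proportions and block probabilities equal to 0 or 1.

(ii) If the labels were observed, identifiability would follow at once from

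$$\pi_k=\mathbb E[z_{nk}],\qquad \rho_\ell=\mathbb E[w_{d\ell}],\qquad \pi_k\rho_\ell\alpha_{k\ell}=\mathbb E[z_{nk}\,w_{d\ell}\,y_{nd}].$$

The proof consists in replacing $z_{nk}$ and $w_{d\ell}$ in these formulas by functions of the table.

In the categorical LBM, a cell of block $(k,\ell)$ takes the level $h\in\{1,\dots,r\}$ with probability $\alpha^h_{k\ell}$. We then regard $\alpha_{k\ell}$ as the vector $(\alpha_{k\ell}^h)_h$, so that $\tau_k$ and $\sigma_\ell$ are probability vectors.

**Theorem 2 (Categorical LBM identifiability)** *Theorem 1 holds for the categorical LBM, with the same size bounds, when "distinct" in $C_1$ and $C_2$ means distinct as vectors.*

**Proof.** See Appendix B.

This contains the categorical extension of Keribin et al. (2013), whose conditions are imposed level by level. Here no single level has to separate all the clusters.

The size bounds are the best possible under $C_1$ and $C_2$, as an adaptation of the classical counterexample for binomial mixtures shows.

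**Proposition 3 (Sharpness of the size bounds)** *If $d\le 2g-2$ or $n\le 2m-2$, there are two binary parameters satisfying $C_1$ and $C_2$ which give $\mathbf y$ the same distribution and are not relabellings of each other.*

**Proof.** See Appendix C.

## 3 Discussion

The proof of Theorem 1 rests on one fact: a product of independent variables has mean zero as soon as one factor has mean zero. The moment matrices, the determinantal polynomial, the lemma on its roots and the matrix inversions of the original proof all disappear, and no outside result takes their place.

It is also more economical than the sum-of-squares technique usual for graph limits. That technique would first confine the means of the second parameter by integrating $\prod_k(x-\tau_k)^2$, and would then find the proportions in a separate step. This polynomial has degree $2g$, so it requires one column more than Theorem 1 provides. Taking the roots from both parameters merges the two steps and requires only $2g-1$ columns. It also explains this number: one cell is spent on each competing mean.

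The argument proves uniqueness only. To compute the $\tau_k$ from the distribution of $\mathbf y$, the determinant and eigenvalue methods remain the appropriate tools.

## Appendices

## A Proof of Theorem 1

Let $\mathbb E$ and $\tilde{\mathbb E}$ denote expectations under $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$. By assumption, they agree on every function of $\mathbf y$.

Generate the table from the labels and from independent uniform variables $U_{ij}$ on $[0,1]$, with $y_{ij}=1$ exactly when $U_{ij}$ is below the probability of its block. Conditioning on a label means fixing it in this construction, which makes sense even for a null proportion. When the label of row $n$ is fixed, $y_{nj}$ depends only on $U_{nj}$ and the label of column $j$. When the label of column $d$ is fixed, $y_{id}$ depends only on $U_{id}$ and the label of row $i$. Functions of disjoint sets of independent variables are independent, so:

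- **(a)** given $z_{nk}=1$, the cells of row $n$ are independent with mean $\tau_k$, and symmetrically for column $d$;
- **(b)** given $z_{nk}=w_{d\ell}=1$, the cells $y_{nj}$ $(j<d)$, $y_{id}$ $(i<n)$ and $y_{nd}$ are independent, with respective means $\tau_k$, $\sigma_\ell$ and $\alpha_{k\ell}$.

The same holds under $\tilde{\boldsymbol\theta}$, with tildes.

**Proportions.** Fix $k$, and let $t_1,\dots,t_p$ be the distinct values other than $\tau_k$ in the list $\tau_1,\dots,\tau_g,\tilde\tau_1,\dots,\tilde\tau_g$. Since $p\le 2g-1\le d$, we can define

$$F_k=\prod_{j=1}^{p}\frac{y_{nj}-t_j}{\tau_k-t_j}.$$

If the cells in this product are independent with a common mean $x$ from the list, then

$$F_k\ \text{ has mean }\ \prod_{j=1}^p\frac{x-t_j}{\tau_k-t_j}=\begin{cases}1&\text{if }x=\tau_k,\\0&\text{otherwise.}\end{cases}\tag{1}$$

Condition on the label of row $n$. By (a), (1) and $C_1$,

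$$0<\pi_k=\mathbb E[F_k]=\tilde{\mathbb E}[F_k]=\sum_{k':\ \tilde\tau_{k'}=\tau_k}\tilde\pi_{k'}.\tag{2}$$

The last sum is therefore not empty. So each of the $g$ distinct values $\tau_k$ occurs among $\tilde\tau_1,\dots,\tilde\tau_g$, and hence occurs exactly once. Relabel the row clusters of $\tilde{\boldsymbol\theta}$ so that $\tilde\tau_k=\tau_k$ for all $k$. Then (2) reads $\tilde\pi_k=\pi_k$. Moreover $p=g-1<d$, so $F_k$ does not involve the corner cell $y_{nd}$.

Now exchange the roles of rows and columns, using $C_2$ and $n\ge2m-1$. After relabelling the column clusters of $\tilde{\boldsymbol\theta}$, which leaves $\tilde\tau_k$ and $\tilde\pi_k$ unchanged, we get $\tilde\sigma_\ell=\sigma_\ell$ and $\tilde\rho_\ell=\rho_\ell$. The corresponding product $G_\ell$ involves only $y_{1d},\dots,y_{m-1,d}$, so it also avoids the corner.

**Block parameters.** Condition on $z_{nk'}=w_{d\ell'}=1$. By (b) and (1), under either parameter, $F_k$, $G_\ell$ and $y_{nd}$ are independent, and the first two have means $\mathbf 1_{\{k'=k\}}$ and $\mathbf 1_{\{\ell'=\ell\}}$. Averaging over $(k',\ell')$ gives

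$$\pi_k\rho_\ell\,\alpha_{k\ell}=\mathbb E[F_k\,G_\ell\,y_{nd}]=\tilde{\mathbb E}[F_k\,G_\ell\,y_{nd}]=\pi_k\rho_\ell\,\tilde\alpha_{k\ell}.\tag{3}$$

Since $\pi_k\rho_\ell>0$, we conclude that $\tilde\alpha_{k\ell}=\alpha_{k\ell}$. ∎

## B Proof of Theorem 2

Let $y_{ij}^h$ be the indicator that $y_{ij}=h$. Facts (a) and (b) hold for the same reason as before, with "distribution" in place of "mean". The $t_j$ are now the distinct vectors other than $\tau_k$ in the list. For each $j$, choose a level $h_j$ at which $t_j$ and $\tau_k$ differ, and set

$$F_k=\prod_{j=1}^p\frac{y_{nj}^{h_j}-t_j^{h_j}}{\tau_k^{h_j}-t_j^{h_j}}.$$

Suppose that these cells are independent with a common distribution $x$ from the list. If $x=\tau_k$, every factor has mean 1. Otherwise $x=t_j$ for some $j$, and the $j$th factor has mean 0. Thus $F_k$ again has mean $\mathbf 1_{\{x=\tau_k\}}$, and likewise for $G_\ell$. The rest of Appendix A applies unchanged. Using $y^h_{nd}$ in place of $y_{nd}$ in (3) gives $\tilde\alpha^h_{k\ell}=\alpha^h_{k\ell}$ for every $h$. ∎

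## C Proof of Proposition 3

By symmetry, assume $d\le2g-2$. Choose $0<x_1<\dots<x_{2g}<1$ and put $c_a=\prod_{a'\ne a}(x_a-x_{a'})^{-1}$, which has the sign of $(-1)^a$. For a polynomial $P$, the sum $\sum_a c_aP(x_a)$ is the coefficient of $x^{2g-1}$ in the Lagrange interpolant of $P$ at these points. It therefore vanishes when $\deg P\le 2g-2$.

Let $c=\sum_kc_{2k}$, $\pi_k=c_{2k}/c$ and $\tilde\pi_k=-c_{2k-1}/c$. These proportions are positive, and

$$\sum_k\pi_kP(x_{2k})=\sum_k\tilde\pi_kP(x_{2k-1})\qquad\text{whenever }\deg P\le2g-2.\tag{4}$$

Taking $P=1$ shows that the $\tilde\pi_k$, like the $\pi_k$, sum to 1. Choose distinct $b_1,\dots,b_m$ in $(0,1)$ and set

$$\rho_\ell=\tilde\rho_\ell=1/m,\qquad\alpha_{k\ell}=x_{2k}\,b_\ell,\qquad\tilde\alpha_{k\ell}=x_{2k-1}\,b_\ell.$$

Both parameters satisfy $C_1$ and $C_2$. No $\tilde\tau_{k'}$ equals any $\tau_k$, so they are not relabellings of each other.

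Given the column labels $\ell_1,\dots,\ell_d$, the rows are independent and identically distributed. The probabilities that a row equals $v\in\{0,1\}^d$ under the two parameters are the two sides of (4), with

$$P(x)=\prod_{j=1}^d(x\,b_{\ell_j})^{v_j}(1-x\,b_{\ell_j})^{1-v_j}.$$

Since $\deg P=d\le 2g-2$, they are equal. The column labels have the same distribution under both parameters, and hence so does $\mathbf y$. ∎

## References

Celisse, A., Daudin, J.-J., and Pierre, L. (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics*, 6:1847–1899.

Govaert, G. and Nadif, M. (2008). Block clustering with Bernoulli mixture models: Comparison of different approaches. *Computational Statistics and Data Analysis*, 52:3233–3245.

Grzesik, A., Král', D., and Pikhurko, O. (2023). Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.

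Gunderson, L. M., Bravo-Hermsdorff, G., and Orbanz, P. (2024). The graph pencil method: Mapping subgraph densities to stochastic block models. arXiv:2402.00188.

Keribin, C., Brault, V., Celeux, G., and Govaert, G. (2013). Estimation and selection for the latent block model on categorical data. Research Report RR-8264, INRIA. Journal version: *Statistics and Computing*, 25:1201–1216, 2015.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Tahmasebi, B., Motahari, S. A., and Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 34:1265–1269.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics*, 47:2704–2733.
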